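# Stepsizes Chosen before Sampling Cannot Accelerate ASPDC or SDCA for Condition Numbers up to exp(n^c)

Claude

*Autonomous unpublished manuscript*

**Abstract:** ASPDC stores only a dual vector and the primal vector that it determines, and changes one uniformly sampled dual coordinate per iteration. We ask how far it can be improved by changing the length of its step. The stepsize may be any real number and may depend on the data, the solution and the whole history, but it must be fixed before the next sample is drawn. Let the number of samples $n$ be a sufficiently large power of two, and let the condition number satisfy $12n\le\kappa\le\exp(n^{0.001}/2)$. We construct one ridge regression problem with unit-norm data on which every such rule, with overwhelming probability, needs $\Omega(\kappa\min\{\log(1/\epsilon),\log n\})$ iterations to reach relative primal or dual accuracy $\epsilon\le10^{-3}$. For dual accuracy $\epsilon\ge n^{-O(1)}$, the constant stepsize of SDCA attains this bound.

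**Keywords:** empirical risk minimization; dual coordinate ascent; adaptive stepsizes; lower bound; ill-conditioned problems

## 1. Introduction

The subject of this paper is the regularized empirical risk minimization problem

$$\min_{w\in\mathbb R^d}\Big\{P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2\Big\},\tag{1}$$

where $\|x_i\|\le1$ and each $\phi_i$ is convex and $\frac1\gamma$-smooth. We call $\kappa=1/(\lambda\gamma)$ the condition number. The dual problem is

$$\max_{\alpha\in\mathbb R^n}\Big\{D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(\alpha_i)-\frac\lambda2\|w(\alpha)\|^2\Big\},\qquad w(\alpha)=-\frac1{\lambda n}\sum_{i=1}^n\alpha_ix_i.\tag{2}$$

Liang et al. [1] proposed the accelerated stochastic primal–dual coordinate method (ASPDC), which repeatedly draws $i$ and sets $\alpha_i$ to $\phi_i'(x_i^Tw(\alpha))$. They proved an $O(n\log(n/\epsilon))$ iteration bound for $\kappa\le n/4$. Their motivation was to obtain fast convergence without the auxiliary vectors of the stochastic primal–dual coordinate method (SPDC) [2].

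The natural way to extend this iteration without further vectors is to give it a stepsize:

$$\alpha_i\leftarrow\alpha_i+\theta\big(\phi_i'(x_i^Tw(\alpha))-\alpha_i\big).\tag{3}$$

ASPDC is the case $\theta=1$. The choice $\theta=n/(n+\kappa)$ is a form of stochastic dual coordinate ascent (SDCA) [3] and needs $\tilde O(n+\kappa)$ iterations. SPDC needs only $\tilde O(n+\sqrt{n\kappa})$.

Well-chosen stepsizes are known to accelerate gradient descent, so one might hope that they also narrow this gap. We show that they do not, provided that each stepsize is chosen before its sample is drawn, $n$ is a large power of two, and $12n\le\kappa\le\exp(n^{0.001}/2)$. This holds even if the rule choosing the stepsizes knows the solution.

**Paper Organization.** Section 2 reviews earlier work.

Section 3 states the assumptions and constructs the subspaces that we need.

Section 4 presents the hard problem and the lower bound.

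Section 5 draws the consequences for ill-conditioned problems.

Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Related Work

The full step in (3) also occurs in Mairal's MISO [4], under a similar condition on $\kappa/n$. Damped versions were analyzed in [3,5,6].

Arjevani, Shalev-Shwartz and Shamir [7] and Hannah et al. [8] proved lower bounds for SDCA with its usual step. Arjevani and Shamir [9] allowed arbitrary oblivious parameters, that is, parameters that do not react to the problem. Their bound is $\tilde\Omega(n+\sqrt{n\kappa}\log(1/\epsilon))$. The span bound of Lee and Sidford [10] for randomized coordinate methods is also of the accelerated order. Neither excludes acceleration by stepsizes.

With full gradients, Chebyshev stepsizes accelerate on quadratics [11], and the silver stepsizes of Altschuler and Parrilo [12] accelerate on all smooth strongly convex functions. The latter authors asked whether this phenomenon extends to stochastic and coordinate methods. Recent lower bounds for gradient descent [13–15] concern predetermined schedules. So do the stochastic results in [16,17], which assume noise of bounded variance. Kelner et al. [18] exploit widely separated eigenvalue scales by mixing long and short steps. Our example instead has an eigenspace at every dyadic scale.

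These works leave the following question: "Can a stepsize rule that reacts to the problem and to the iterates accelerate (3)?" To our knowledge, Theorem 1 is the first $\Omega(\kappa)$ lower bound for such rules. Within its range of $n$ and $\kappa$, it has three features:

- **Arbitrary rules.** Stepsizes may be negative, unbounded, random and adaptive. They only have to be chosen before the sample.
- **One known problem.** The hard problem is fixed first and is revealed to the rule.
- **High probability.** The bound fails with probability at most $\exp(-n^{1/5})$, so it is not caused by rare divergent runs.

## 3. Assumptions and Preliminary

Norms are Euclidean, $e_i$ is the $i$-th unit vector, and $v_U$ is the restriction of $v$ to an index set $U$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1.** *The index $i_t$ is uniform on $\{1,\dots,n\}$ and independent of $(i_0,\dots,i_{t-1},\theta_0,\dots,\theta_t)$.*

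Nothing else is assumed about the real random variables $\theta_t$.

**Assumption 2.** *The number $n$ is a power of two larger than an absolute constant, and $12n\le\kappa\le e^{L/2}$, where $L=n^{0.001}$.*

Put

$$m=\lfloor n^{3/4}\rfloor,\qquad s=\lfloor m/\log^5n\rfloor,\qquad K=\lfloor\log_2(\kappa/(6m))\rfloor,\qquad k=2^Km/n.$$

Then $K\le L$, $k\ge1$ and $6k\le\kappa/n<12k$.

**Lemma 1.** *There are $K$ disjoint sets of $m$ columns of the $n\times n$ Walsh–Hadamard matrix with the following property. Let $E_j$ be the span of the $j$-th set and $\Pi_j$ the orthogonal projection onto it. Then every principal submatrix of $\Pi_j$ of order at most $s$ has its eigenvalues in $[\frac m{2n},\frac{3m}{2n}]$.*

**Proof.** See Appendix A.1. This is a consequence of the known restricted isometry property of random Fourier-type matrices [19,20]. □

Let $E=E_1\oplus\dots\oplus E_K$ and $E_0=E^\perp$, with projections $\Pi$ and $\Pi_0$. For $j\ge1$, every diagonal entry of $\Pi_j$ equals $m/n$.

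Splitting a set $U$ into pieces of size at most $s$ shows that vectors in $E$ are spread out:

$$\|u_U\|^2\le\frac{3Km}{2n}\Big\lceil\frac{|U|}s\Big\rceil\|u\|^2\le\frac{L^2\max\{|U|,m\}}n\|u\|^2\qquad(u\in E).\tag{4}$$

## 4. ASPDC with Arbitrary Stepsizes

Algorithm 1 describes the methods under study.

> **Algorithm 1** ASPDC with a stepsize rule
>
> 1. Initialize $\alpha^{(0)}=0$ and $w^{(0)}=0$.
> 2. **for** $t=0,1,2,\dots$ **do**
> 3. &emsp;Choose $\theta_t\in\mathbb R$, and then draw $i=i_t$.
> 4. &emsp;$\alpha^{(t+1)}=\alpha^{(t)}+\theta_t\big(\phi_i'(x_i^Tw^{(t)})-\alpha_i^{(t)}\big)e_i$
> 5. &emsp;$w^{(t+1)}=w(\alpha^{(t+1)})$
> 6. **end for**

To define the hard problem, let

$$A=\sum_{j=0}^K2^j\Pi_j,\qquad\chi=\frac{1+\kappa/n}{A_{11}},\qquad Q=\frac n\kappa(\chi A-I).$$

Every diagonal entry of $A$ equals $1+\frac mn\sum_{j}(2^j-1)\in[k,3k]$, so $2\le\chi\le13$. Hence $Q$ has unit diagonal and $Q\succeq\frac n\kappa I$. Let $y\in\{\pm1\}^n$ be a Walsh–Hadamard column that lies in $E_0$. Our problem is (1) with

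$$x_i=Q^{1/2}e_i,\qquad\phi_i(a)=\frac{(a-y_i)^2}{2\gamma}.\tag{5}$$

All the $x_i$ have norm one, so normalizing a step by the norm of its sample changes nothing.

The vector with entries $\alpha_i-\phi_i'(x_i^Tw(\alpha))$ is $\chi A\alpha+y/\gamma$. Thus $\alpha^*=-y/(\gamma\chi)$. The scaled error $\xi^{(t)}=\gamma\chi n^{-0.15}(\alpha^{(t)}-\alpha^*)$ satisfies

$$\xi^{(t+1)}=\xi^{(t)}-h_t(A\xi^{(t)})_{i_t}e_{i_t},\qquad h_t=\chi\theta_t,\qquad\xi^{(0)}=n^{-0.15}y.\tag{6}$$

A rule can make a few coordinates enormous and may later cancel them by luck. We therefore measure the error with a bounded loss, as redescending estimators do in robust statistics [21]:

$$\psi(a)=\begin{cases}a^2,&|a|\le1,\\2-(2-|a|)^2,&1\le|a|\le2,\\2,&|a|\ge2,\end{cases}\qquad V(\xi)=\inf_{f\in E}\sum_{i=1}^n\psi(\xi_i-f_i).$$

Then $V(\xi)\le\|\xi\|^2$, and one iteration changes $V$ by at most $2$.

**Lemma 2.** *Under Assumptions 1 and 2, $V(\xi^{(0)})=n^{0.7}$. Moreover, there is an absolute constant $c_0\in(0,1)$ such that, for every $M\in[n^{0.69},n^{0.7}]$ and every time $t_0$, the following event has probability at most $\exp(-n^{0.24})$:*

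*$V(\xi^{(t_0)})\in[M-2,M]$, and the first subsequent exit of $V$ from $[M/2,M]$ is downward and occurs within $c_0\kappa$ iterations.*

**Proof.** The full proof is in Appendix A.2. It has three steps.

First, a step $h$ reduces $V$ on average by at most $O(\min\{|h|,1\}M/n)$.

Second, we introduce bounded potentials that measure the residual in the eigenspaces $E_j$. A long step raises one of them by more than it reduces $V$, and short steps remove this increase only slowly.

Third, a weighted sum of $V$ and these potentials decreases on average by $O(M/\kappa)$ per iteration, whatever the stepsize. An exponential supermartingale, as in standard drift analysis [22], gives the probability bound. □

**Theorem 1.** *There is an absolute constant $c>0$ such that, under Assumptions 1 and 2, Algorithm 1 has the following property on problem (5). With probability at least $1-\exp(-n^{1/5})$, for all $t\le c\kappa\log n$,*

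$$\min\big\{P(w^{(t)})-P(w^*),\ D(\alpha^*)-D(\alpha^{(t)})\big\}\ge\frac{e^{-t/(c\kappa)}}{338}\big(P(w^{(0)})-D(\alpha^{(0)})\big).$$

**Proof.** Put $T=c_0\kappa$, $c=c_0/100$ and $M_l=2^{-l}n^{0.7}$. By a union bound, with the stated probability none of the events of Lemma 2 occurs for $t_0\le c\kappa\log n$ and $M=M_l$ with $0\le l\le0.01\log_2n$. We work on this event.

Fix $t\le c\kappa\log n$, let $J=\lfloor t/T\rfloor+1$, and suppose that $V(\xi^{(t)})<M_J$. For $0\le l\le J$, let $t_l$ be the last time before $t$ at which $V\ge M_l$.

For $l<J$, the value of $V$ at time $t_l+1$ lies in $[M_l-2,M_l)$. Its next exit from $[M_l/2,M_l]$ is downward, and therefore takes more than $T$ iterations. Thus $t_{l+1}>t_l+T$. This gives $t>JT$, a contradiction. Consequently,

$$\|\xi^{(t)}\|^2\ge M_J\ge\tfrac12\,2^{-t/T}\|\xi^{(0)}\|^2.$$

Finally, $D$ is $\frac\gamma n$-strongly concave, $P$ is $\lambda$-strongly convex, and $Q\succeq\frac n\kappa I$. Hence both errors in the theorem are at least $\frac\gamma{2n}\|\alpha^{(t)}-\alpha^*\|^2$. The initial duality gap is

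$$\frac1{2\gamma}=\chi^2\frac\gamma{2n}\|\alpha^*\|^2,$$

and $\chi^2\le169$. □

## 5. Consequences for Ill-Conditioned Problems

Let $T^*(n,\kappa,\epsilon)$ be the least $t$ with the following property. For every problem (1) with these parameters, some rule satisfying Assumption 1 achieves

$$\mathbb E\big[D(\alpha^*)-D(\alpha^{(t)})\big]\le\epsilon\big(P(w^{(0)})-D(\alpha^{(0)})\big).$$

The rule may be designed separately for each problem.

**Theorem 2.** *Under Assumption 2, if $n^{-a}\le\epsilon\le10^{-3}$, then $T^*(n,\kappa,\epsilon)=\Theta(\kappa\log(1/\epsilon))$. The implied constants depend only on $a$.*

**Proof.** For $\theta_t=n/(n+\kappa)$, Shalev-Shwartz and Zhang [3] showed that each iteration multiplies the expected dual error by at most $1-1/(n+\kappa)$. This gives the upper bound.

By Theorem 1, the expected relative error on (5) is at least $e^{-t/(c\kappa)}/400$ for $t\le c\kappa\log n$. Therefore $T^*\ge c\kappa\min\{\log(1/(400\epsilon)),\log n\}$. □

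In particular, the $O(n\log(n/\epsilon))$ guarantee of [1] cannot be extended by stepsizes beyond $\kappa=O(n)$ within Assumption 2. To see this, take $\epsilon=1/n$.

The obstruction comes from sampling. If all coordinates are updated at once, the $K+1$ stepsizes $2^{-j}/\chi$ solve (5) exactly, because $\prod_{j=0}^K(I-2^{-j}A)=0$. This takes only $O(n\log\kappa)$ loss derivatives. Some restriction like Assumption 1 is also needed. A rule that knew both $\alpha^*$ and $i_t$ could set the sampled coordinate to its optimal value whenever the direction in (3) is nonzero.

The variant ASPDC-i of [1] also moves a proximal center, so Theorem 1 does not apply to it. Its implemented version with epochs of $2n$ iterations [1, Algorithm 3] has the familiar slowness of the proximal point method. Take the smooth hinge loss with $\gamma=1$, $d=1$, $y_i=1$ and $x_i=\sqrt\lambda$. Then $\sqrt\lambda\,w^*=1/2$. Since $\alpha_i\in[-1,0]$, one epoch raises $\sqrt\lambda\,w$ by at most $\lambda n/4$. Thus $2\kappa$ iterations are needed to get halfway to $w^*$.

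## 6. Conclusions and Future Work

Under Assumptions 1 and 2, the constant SDCA stepsize is optimal up to a constant factor for the iteration underlying ASPDC, at polynomially small dual accuracy. The result is asymptotic, and we did not optimize the exponent $0.001$ or the required size of $n$.

For smaller accuracies, our proof retains only the bound $\Omega(\kappa\log n)$. It also does not cover sampling without replacement or separate stepsizes for different coordinates. We leave these cases open.

## Appendix A

### Appendix A.1. Proof of Lemma 1

For Walsh–Hadamard columns $v_1,\dots,v_m\in\{\pm1\}^n$, let $\delta_s$ be the largest spectral norm of a principal submatrix of order at most $s$ of $\frac1m\sum_lv_lv_l^T-I$. Always $\delta_s\le n$.

If the columns are independent and uniform, and $m\ge Cs\log^4n$, then $\delta_s\le1/4$ with probability at least $1-n^{-\log^3n}$ [20, Theorem 12.31]. Hence $\mathbb E(\delta_s-1/4)_+\le n^{1-\log^3n}$.

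The expectation of a convex function of a sample sum does not increase when we sample without replacement ([23, Theorem 4]; see [24] for matrices). Draw $Km$ distinct columns at random and divide them into $K$ groups. Some group has $\delta_s>1/2$ with probability at most $4Kn^{1-\log^3n}<1$. Since $\Pi_j=\frac1n\sum_lv_lv_l^T$, summed over the $j$-th group, the lemma follows. □

### Appendix A.2. Proof of Lemma 2

Put

$$p=M/n\in[n^{-0.31},n^{-0.3}],\qquad\beta=L^2m/n,\qquad\Gamma=n^{0.66}.$$

By (4) and duality, $\|\Pi v\|^2\le\beta\|v\|^2$ whenever $v$ has at most $m$ nonzero entries.

The derivative $\psi'$ is $2$-Lipschitz, and

$$|\psi'|\le2,\qquad\min\{a^2,1\}\le\psi(a)\le\min\{a^2,2\},\qquad(\psi')^2\le4\psi,\qquad0\le a\psi'(a)\le2\psi(a).$$

In particular, $\sqrt\psi$ is $1$-Lipschitz.

Until the last step of the proof, fix a state $\xi$ with $M/2\le V(\xi)\le M$ and a step $h\in\mathbb R$. Write

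$$\bar h=\min\{|h|,1\},\qquad r=A\xi,\qquad\tau_i=hr_i,\qquad\xi^+=\xi-\tau_ie_i.$$

The symbol $\Delta$ denotes the change from $\xi$ to $\xi^+$, and $\mathbb E$ averages over $i$. Since $r-\xi\in E$,

$$\sum_i\psi(r_i)\ge M/2.\tag{A1}$$

For a random variable $Y$, define the corrected drift

$$\mathcal E(Y)=\mathbb E[Y-Y^2/L^3].$$

It is monotone among variables that are at most $8L$. If $|Y|\le8L$, then $Y-Y^2/L^3\ge\min\{Y/2,2Y\}$. For such $Y$, therefore,

$$Y\ge Y_1-Y_2\ \text{ with }\ Y_1,Y_2\ge0\quad\Longrightarrow\quad\mathcal E(Y)\ge\tfrac12\mathbb EY_1-2\mathbb EY_2.\tag{A2}$$

#### The best fit

Let $\Psi_\xi(f)=\sum_l\psi(\xi_l-f_l)$. Suppose that $f,g\in E$ and that $\Psi_\xi(f)$ and $\Psi_\xi(f+g)$ are at most $2M$. Outside a set $U$ of at most $4M\le m$ indices, the entries of both $\xi-f$ and $\xi-f-g$ lie in $[-1,1]$. Using (4),

$$\Psi_\xi(f+g)-\Psi_\xi(f)+\langle\psi'(\xi-f),g\rangle\ge\|g\|^2-2\|g_U\|^2\ge\tfrac12\|g\|^2.\tag{A3}$$

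This holds for any $\xi$. Thus the infimum defining $V$ is uniquely attained whenever $V<2M$, and a stationary point with value at most $2M$ is the minimizer. For $\xi^{(0)}$, the point $f=0$ is stationary and has value $n^{0.7}$. This proves the first claim of Lemma 2.

Let $f$ be the minimizer for our fixed $\xi$, and set

$$\delta=\xi-f,\qquad u=r-\delta=(A-I)\xi+f\in E.$$

Optimality gives $\Pi\psi'(\delta)=0$. Put $\delta_i'=\delta_i-\tau_i$ and $\eta_i=\psi'(\delta_i')-\psi'(\delta_i)$, so that $|\eta_i|\le2|\tau_i|$.

Let $f+g$ be the minimizer for $\xi^+$. We have $|\langle\psi'(\xi^+-f),g\rangle|=|\eta_ig_i|\le|\eta_i|\sqrt\beta\,\|g\|$. Hence (A3), applied to $\xi^+$, gives $\|g\|\le2|\eta_i|\sqrt\beta$ and

$$\Delta V\ge Z_i:=\psi(\delta_i')-\psi(\delta_i)-\beta\eta_i^2/2.\tag{A4}$$

Also, $\psi'(\xi^+-f-g)=\psi'(\delta)+\eta_ie_i-2g+\tilde g$, where $\tilde g$ is supported on the corresponding set $U$ and $|\tilde g_l|\le4|g_l|$. Applying $\Pi$ gives $2g=\eta_i\Pi e_i+\Pi\tilde g$, with $\|\Pi\tilde g\|\le4\beta\|g\|$. Therefore

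$$\big\|\Delta u+\tau_i(A-I)e_i-\tfrac12\eta_i\Pi e_i\big\|\le8\beta^{3/2}|\tau_i|.\tag{A5}$$

Call the state *calm* if $\|u\|\le e^{2L}$. Define

$$B=\frac{|h|\,\|u\|}{\sqrt n},\qquad q=L^{-4}\min\{B^2,1\}\,\mathbf 1\{\|u\|^2\ge n\}.$$

#### The drift of V

**Lemma A1.** $\mathcal E(\Delta V)\ge q-Cp\bar h$.

**Proof.** Since $\eta_i^2\le8\psi(\delta_i')+8\psi(\delta_i)$, we have $Z_i\ge\frac12\psi(\delta_i')-2\psi(\delta_i)$. By (A2),

$$\mathcal E(\Delta V)\ge\tfrac14\mathbb E\psi(\delta_i')-4p.\tag{A6}$$

This settles the case in which $|h|>1/20$ and $\|u\|^2<n$. From now on, assume that $|h|\le1/20$ or $\|u\|^2\ge n$. Note that $\delta_i'=(1-h)\delta_i-hu_i$.

*Case $B\ge L^{-2}$.* Either assumption gives $|1-h|\le2L^2B$. The indices with $|hu_i|\ge B/2$ carry at least three quarters of $\|u\|^2$. By (4), there are at least $n/L^3$ of them.

At most $64L^4M$ indices have $|\delta_i|>1/(8L^2)$. Thus at least $n/(2L^3)$ indices have $|\delta_i'|\ge B/4$. As $p\le L^{-300}$, (A6) gives $\mathcal E(\Delta V)\ge q$.

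*Case $B<L^{-2}$.* Now $|h|\le1/20$ under either assumption. Put $b=hu/(1-h)\in E$ and $\pi_i=\psi(\delta_i-b_i)$.

The set $U$ on which $|\delta_i|>1/2$ or $|b_i|>1/2$ has at most $5n/L^4$ elements. By (4) and $\langle\psi'(\delta),b\rangle=0$,

$$\sum_i(\pi_i-\psi(\delta_i))\ge\|b\|^2-2\|b_U\|^2\ge(1-10L^{-2})\|b\|^2.$$

Since $\delta_i'=(1-h)(\delta_i-b_i)$, the properties of $\psi$ give

$$|\psi(\delta_i')-\pi_i|\le3|h|\pi_i,\qquad\pi_i\le2\psi(\delta_i)+2b_i^2,\qquad\eta_i^2+Z_i^2\le C(b_i^2+h^2\pi_i).$$

The last estimate uses $|\psi'((1-h)a)-\psi'(a)|\le2|ha|\mathbf 1\{|a|\le3\}\le6|h|\sqrt{\psi(a)}$. Substituting in (A4),

$$\mathcal E(\Delta V)\ge\mathcal E(Z_i)\ge(0.7-o(1))\mathbb Eb_i^2-Cp|h|\ge B^2/2-Cp|h|.\qquad\square$$

#### A potential for moderately long steps

Define

$$H(\xi)=\min\big\{\log(1+\|\Pi_Ku\|^2/M),\ 8L\big\}.$$

**Lemma A2.** $\mathcal E(\Delta H)\ge c\min\{k^2\bar h^2/m,\ p\}\,\mathbf 1\{\text{calm}\}-C/m$.

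**Proof.** Let $v=\Pi_Ku$ and $N^2=M+\|v\|^2$. By (A5), $\Delta v$ equals $-((2^K-1)\tau_i-\eta_i/2)\Pi_Ke_i$ plus an error. The main term has norm at least $\frac k2\sqrt{n/m}\,|\tau_i|$. The error is at most $16L^3(m/n)^2\le m^{-1/2}$ times that norm. Hence

$$\sigma_i:=\frac{\|\Delta v\|}N\ge\frac{k\sqrt{n/m}\,|\tau_i|}{4N},\qquad|\langle v,\Delta v\rangle|\le c_i\sigma_iN^2,\qquad c_i:=\frac{2|v_i|\sqrt{n/m}}N+\frac2{\sqrt m}.$$

We have $\mathbb Ec_i^2\le16/m$. By Lemma 1, at most $38$ indices have $c_i>1/2$.

The step multiplies $N^2$ by at least $1-2c_i\sigma_i+\sigma_i^2\ge(1+\sigma_i^2/2)(1-2c_i^2)$. In a calm state $H\le4L+1$. Therefore

$$\Delta H\ge\tfrac13\min\{\sigma_i^2,1\}\mathbf 1\{\text{calm}\}-4c_i^2-9L\,\mathbf 1\{c_i>1/2\}.$$

The last two terms have mean $O(1/m)$. With $\bar N^2=M+\|u\|^2\ge N^2$,

$$\min\{\sigma_i^2,1\}\ge\frac1{16}\min\Big\{\frac{k^2\bar h^2}m,p\Big\}\min\Big\{\frac{nr_i^2}{\bar N^2},\frac1p\Big\}.$$

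By (A2), it remains to show that $\sum_i\min\{r_i^2,\bar N^2/M\}\ge c\bar N^2$.

If $\|u\|^2\le16M$, this follows from (A1). It is also immediate if at least $M$ indices have $r_i^2>\bar N^2/M$. Otherwise, delete those indices and the at most $M$ indices with $|\delta_i|>1$. By (4), the remaining part of $r=u+\delta$ has norm at least $\sqrt{1-\beta}\,\|u\|-\sqrt M\ge\|u\|/2$. □

#### Potentials for longer steps

Hitting a coordinate with a huge residual can move the state a long way even when $h$ is tiny. The next potentials are allowed to ignore a small set of such coordinates.

For $|S|\le M$ and $0\le j\le K$, let $\Pi_j^S$ be the orthogonal projection onto $\{v\in E_j:v_S=0\}$. For each $j\le K$ with $2^j\ge\Gamma$, define

$$F_{j,S}(\xi)=\min\{\log\|\Pi_j^Sr\|^2,\ 8L\}-L^4\frac{\|\Pi_0^Sr\|^2}{\|\Pi_j^Sr\|^2},\qquad G_j=\max\Big\{0,\ \max_{|S|\le M}F_{j,S}\Big\}.$$

Here $F_{j,S}=-\infty$ if $\Pi_j^Sr=0$. Thus $0\le G_j\le8L$.

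**Lemma A3.** *For each such $j$,*

$$\mathcal E(\Delta G_j)\ge cp\,\mathbf 1\{\text{calm and }\bar h2^j\ge\Gamma\}-\frac{CL\bar h2^j}n-\frac q{L^2}-e^{-2L}.$$

**Proof.** For a given $S$, write $a=\Pi_j^Sr$ and $z=\Pi_0^Sr$. Both projections map into eigenspaces of $A$, so

$$a^+=a-2^j\tau_i\Pi_j^Se_i,\qquad z^+=z-\tau_i\Pi_0^Se_i.\tag{A7}$$

Both increments vanish for $i\in S$. For $i\notin S$, the number $\|\Pi_j^Se_i\|$ is the distance from $\Pi_je_i$ to the span of $\{\Pi_je_l:l\in S\}$. Since $M+1\le s$, Lemma 1 gives

$$\frac m{2n}\le\|\Pi_j^Se_i\|^2\le\frac mn.\tag{A8}$$

*Suppose first that $G_j=0$.* Then $\Delta G_j\ge0$, so we need only consider $\bar h2^j\ge\Gamma$.

Let $I$ consist of the $\lfloor M/8\rfloor$ indices with the largest $|r_i|$. By (A1), $\sum_{l\notin I}r_l^2\ge M/4$. Hence $r_i^2\ge p/4$ for $i\in I$.

If $i\in I$ is drawn, use $S=I\setminus\{i\}$. Then $\|a\|,\|z\|\le\|r_{S^c}\|\le\sqrt n|r_i|$. Since $|h|2^j\ge\Gamma\max\{1,|h|\}$, (A7) and (A8) give

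$$\|a^+\|\ge n^{0.53}\max\{1,|h|\}|r_i|,\qquad\|z^+\|\le2\sqrt n\max\{1,|h|\}|r_i|.$$

Thus $G_j(\xi^+)\ge1$, and $\mathcal E(\Delta G_j)\ge cp$.

*Suppose now that $G_j>0$.* Fix a maximizing set $S$. Put

$$R=L^4\|z\|^2/\|a\|^2\le8L,\qquad\rho=\|r_{S^c}\|\ge\|a\|.$$

The orthogonal complement of the range of $\Pi_0^S$ within $\mathbb R^{S^c}$ consists of the restrictions of vectors in $E$. So $r_{S^c}=z_{S^c}+\tilde u_{S^c}$ for some $\tilde u\in E$, and $(1-\beta)\|\tilde u\|^2\le\rho^2$ by (4). For every set $U$, it follows that

$$\|r_{U\setminus S}\|^2\le\Big(\frac{16}{L^3}+\frac{3L^2\max\{|U|,m\}}n\Big)\rho^2.\tag{A9}$$

Taking $U=\{l:|\delta_l|>1\}$ and using $r=u+\delta$ outside $U$ gives

$$\rho^2\le4(\|u\|^2+M).\tag{A10}$$

Within this proof, put

$$\sigma_i=\frac{\|a^+-a\|}{\|a\|},\qquad\sigma^2=\mathbb E\sigma_i^2,\qquad c_i=\frac{|a_i|}{\|a\|\,\|\Pi_j^Se_i\|},$$

with $c_i=0$ on $S$. Then $c_i\le1$ and $\mathbb Ec_i^2\le2/m$. By (A8), for $i\notin S$,

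$$\frac{4^jh^2m\,r_i^2}{2n\|a\|^2}\le\sigma_i^2\le\frac{4^jh^2m\,r_i^2}{n\|a\|^2}.\tag{A11}$$

Because $2^j\ge\Gamma$, this implies $\|z^+-z\|\le n^{-1/2}\sigma_i\|a\|$.

Write $\|a^+\|^2/\|a\|^2=1+X_i$ and $L^4\|z^+\|^2/\|a\|^2=R+X_i'$. Let $\ell_i$ and $\ell_i'$ be the parts of $X_i$ and $X_i'$ that are linear in $h$. Using $\langle r,a\rangle=\|a\|^2$ and $\langle r,z\rangle=\|z\|^2$, we obtain

$$X_i=\ell_i+\sigma_i^2,\qquad|\ell_i|=2c_i\sigma_i,\qquad\mathbb E\ell_i=-2^{j+1}h/n,$$

$$0\le X_i'-\ell_i'\le\sigma_i^2/m,\qquad|\ell_i'|\le\sigma_i/\sqrt m,\qquad\mathbb E\ell_i'=-2hR/n.$$

Let $\iota=1$ if $\|a\|^2\le e^{7L}$, and $\iota=0$ otherwise. Always $\Delta G_j\ge-8L$. If $a^+\ne0$, keeping the same $S$ gives

$$\Delta G_j\ge\min\{\log(1+X_i),\iota\}+\frac{RX_i-X_i'}{1+X_i}.\tag{A12}$$

We derive three bounds from this:

$$\Delta G_j\ge-CL\sigma_i,\tag{A13}$$

$$\Delta G_j\ge\tfrac\iota3\min\{\sigma_i^2,1\}-CLc_i^2-C/\sqrt m,\tag{A14}$$

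$$\Delta G_j\ge(1+R)\ell_i-\ell_i'+\tfrac12\sigma_i^2-CL\sigma_i^2\,\mathbf 1\{\max(c_i,\sigma_i)>0.1\}\quad\text{if }\iota=1.\tag{A15}$$

For $c_i>1/2$, (A14) follows from $\Delta G_j\ge-8L$. For $c_i\le1/2$, we have $1+X_i\ge(1+\sigma_i^2/2)(1-2c_i^2)$. This gives $X_i/(1+X_i)\ge-4c_i^2$ and $|X_i'|/(1+X_i)\le C/\sqrt m$, so (A14) follows from (A12).

For $\sigma_i>0.1$, both (A13) and (A15) follow from $\Delta G_j\ge-8L$. For $\sigma_i\le0.1$, we have $|X_i|\le3\sigma_i\le0.3$, which gives (A13). When $\iota=1$, the right side of (A12) is then at least

$$(1+R)(X_i-2X_i^2)-X_i'-2|X_iX_i'|.$$

This gives (A15), using $|X_i|\le0.3\sigma_i$ when also $c_i\le0.1$.

Three cases remain.

*Case $\iota=1$ and $\sigma\ge L^{-2}$.* The indices with $\sigma_i\ge\sigma/2$ carry at least three quarters of $\sum_i\sigma_i^2$. By (A9) and (A11), there are at least $n/L^3$ of them. Then (A2) and (A14) give

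$$\mathcal E(\Delta G_j)\ge cL^{-7}-C/\sqrt m\ge p.$$

*Case $\iota=1$ and $\sigma<L^{-2}$.* By (A11), $\sigma^2\ge4^jh^2m/(2n^2)$. So $|h|2^j<\Gamma$ and $|h|=\bar h$.

At most $Cn/L^4$ indices have $\max(c_i,\sigma_i)>0.1$. By (A9) and (A11), they carry a fraction $O(L^{-2})$ of $\sum_i\sigma_i^2$.

For a large constant $C_1$, the variable $Y_i=\min\{\Delta G_j,C_1L\sigma_i\}$ still satisfies (A15). By (A13), $|Y_i|\le CL\sigma_i$. Hence

$$\mathcal E(\Delta G_j)\ge\mathcal E(Y_i)\ge\Big(\frac12-\frac CL\Big)\sigma^2-\frac{CL\bar h2^j}n.$$

*Case $\iota=0$.* By (A10), $\|u\|^2\ge\rho^2/8>e^{7L}/8$. So the state is not calm and $\|u\|^2\ge n$. By (A11) and $4^j\le e^L$, we have $\sigma^2\le e^{-5L}B^2$.

If $B\le1$, (A2) and (A13) give $\mathcal E(\Delta G_j)\ge-e^{-2L}$. If $B>1$, then $q=L^{-4}$, and (A14) gives $\mathcal E(\Delta G_j)\ge-C/\sqrt m\ge-q/L^2$. □

#### Combining the potentials

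Set

$$\Phi=V+\frac{pm}kH+\sum_{j\le K:\ 2^j\ge\Gamma}\nu_jG_j,\qquad\nu_j=L\Gamma2^{-j}.$$

The sum may be empty. We have $\sum_j\nu_j\le2L$, so all the coefficients of $\Phi$ add up to at most $W=2pm$.

Let $\Sigma$ be the same linear combination of $\mathcal E(\Delta V)$, $\mathcal E(\Delta H)$ and the $\mathcal E(\Delta G_j)$. Since $L^3\Gamma/n=o(p)$ and $2Le^{-2L}\le p/k$, Lemmas A1–A3 give

$$\Sigma\ge\frac q2-Cp\bar h-\frac{Cp}k+cp\,\mathbf 1\{\text{calm}\}\Big(\frac{\min\{k^2\bar h^2,pm\}}k+\sum_{j:\ \bar h2^j\ge\Gamma}\nu_j\Big).$$

We claim that $\Sigma\ge-C_0p/k$ for an absolute constant $C_0\ge1$.

- Suppose that the state is not calm. If $B>1$, then $q/2\ge Cp$. If $B\le1$, then $\bar h\le\sqrt n\,e^{-2L}\le1/k$.
- Suppose that it is calm and $\bar h2^K\ge\Gamma$. The least $j$ with $\bar h2^j\ge\Gamma$ has $\nu_j\ge L\bar h/2$. Its term exceeds $Cp\bar h$.
- Suppose that it is calm and $\bar h2^K<\Gamma$. Then $\omega=k\bar h\le n^{0.41}\le pm/L$. Thus $c\min\{\omega^2,pm\}-C\omega\ge c\min\{\omega^2,L\omega\}-C\omega$, which is bounded below by an absolute constant.

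This proves the claim for every $h\in\mathbb R$.

Put $\zeta=1/(L^3W)$. Then $|\zeta\Delta\Phi|\le1$. By Cauchy–Schwarz, $(\Delta\Phi)^2$ is at most $W$ times the weighted sum of the squared increments of its terms. Using $e^{-a}\le1-a+a^2$ for $|a|\le1$, we get

$$\mathbb E\exp(-\zeta\Delta\Phi)\le1-\zeta\Sigma\le\exp(C_0\zeta p/k).$$

By Assumption 1, this inequality holds conditionally on the history and on $h_t$ whenever $V(\xi^{(t)})\in[M/2,M]$. Therefore

$$\exp\Big(-\zeta\big[\Phi(\xi^{(t)})-\Phi(\xi^{(t_0)})+C_0p(t-t_0)/k\big]\Big),$$

stopped at the first exit of $V$ from $[M/2,M]$, is a nonnegative supermartingale that starts at $1$.

Choose $c_0=1/(96C_0)$. Since $\kappa<12nk$, we have $C_0p(t-t_0)/k\le M/8$ for $t-t_0\le c_0\kappa$. On the event in Lemma 2, the change of $\Phi$ up to the exit is at most $-M/2+2+8LW\le-M/4$.

The supermartingale then reaches $\exp(\zeta M/8)$. This has probability at most

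$$\exp(-\zeta M/8)=\exp\Big(-\frac n{16L^3m}\Big)\le\exp(-n^{0.24}).\qquad\square$$

## References

1. Liang, H.; Cai, H.; Wu, H.; Shang, F.; Cheng, J.; Li, X. ASPDC: Accelerated SPDC regularized empirical risk minimization for ill-conditioned problems in large-scale machine learning. *Electronics* **2022**, *11*, 2382.
2. Zhang, Y.; Xiao, L. Stochastic primal-dual coordinate method for regularized empirical risk minimization. *J. Mach. Learn. Res.* **2017**, *18*, 2939–2980.
3. Shalev-Shwartz, S.; Zhang, T. Stochastic dual coordinate ascent methods for regularized loss minimization. *J. Mach. Learn. Res.* **2013**, *14*, 567–599.
4. Mairal, J. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.* **2015**, *25*, 829–855.
5. Lin, H.; Mairal, J.; Harchaoui, Z. A universal catalyst for first-order optimization. In *Advances in Neural Information Processing Systems*, 2015.
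6. Shalev-Shwartz, S. SDCA without duality. arXiv:1502.06177, 2015.
7. Arjevani, Y.; Shalev-Shwartz, S.; Shamir, O. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833, 2015.
8. Hannah, R.; Liu, Y.; O'Connor, D.; Yin, W. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.
9. Arjevani, Y.; Shamir, O. Dimension-free iteration complexity of finite sum optimization problems. arXiv:1606.09333, 2016.
10. Lee, Y.T.; Sidford, A. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. arXiv:1305.1922, 2013.
11. Young, D. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. Phys.* **1953**, *32*, 243–255.
12. Altschuler, J.M.; Parrilo, P.A. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.
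13. Ma, J.; Chen, Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
14. Liu, K.; Ye, Y. Silver rate is (almost) optimal for gradient descent: The strongly convex case. arXiv:2609.26873, 2026.
15. Jeong, Y.; Hong, Y. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
16. Bai, L.; Zeng, Y.; Zhou, B. Generalization of silver stepsize schedule to stochastic optimization. arXiv:2511.21917, 2025.
17. Bai, L.; Zhou, B. A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization. arXiv:2612.38556, 2026.
18. Kelner, J.; Marsden, A.; Sharan, V.; Sidford, A.; Valiant, G.; Yuan, H. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. arXiv:2111.03137, 2021.
19. Rudelson, M.; Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Commun. Pure Appl. Math.* **2008**, *61*, 1025–1045.
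20. Foucart, S.; Rauhut, H. *A Mathematical Introduction to Compressive Sensing*; Birkhäuser, 2013.
21. Hampel, F.R.; Ronchetti, E.M.; Rousseeuw, P.J.; Stahel, W.A. *Robust Statistics: The Approach Based on Influence Functions*; Wiley, 1986.
22. Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* **1982**, *14*, 502–525.
23. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
24. Gross, D.; Nesme, V. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
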